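# The Long-Run Value of Clustered Control of Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central planner (CP) splits $N$ agents into $C$ clusters, observes every agent, and sends one signal per cluster at each step. We determine what the CP can achieve with unlimited time, and how fast the benefit of clustering fades as clusters grow. The agents follow a fixed model with $d$ local states, and each responds only to its own state and signal. No mixing or ergodicity is assumed. We first show that the distributions to which a large cluster can be steered are generated by finitely many polytopes of matrices, and that finite clusters obey this description at all times up to a polynomially small error. For separable rewards this gives a formula for the limiting value of the optimal clustering. The per-agent excess over the limit is $O((C/N)^\kappa)$ for terminal rewards, where $\kappa>0$ depends on the model. For long-run average rewards it is $O(1/\log^{(d)}(N/C))$, with a $d$-fold iterated logarithm. Both forms are necessary: $\kappa$ can be arbitrarily small with nine states, and $k$ nested logarithms occur with $3k+1$ states.

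## 1 Introduction

Platforms, grid operators and regulators influence large populations through signals that many agents share. Dividing the population into more groups gives finer control, at the price of more channels. A planner with a long-term goal needs to know what the extra groups are worth.

### 1.1 Controlled Multi-Agent Systems

Fiscko, Kar and Sinopoli [1] model this situation as a transition-independent Markov decision process (TI-MDP). Their stated aim is to characterize a CP's ability to change the agents' long-term behavior. They give iterative methods for a fixed population and study how the value grows with the number of clusters.

### 1.2 Cluster-Based Control of Large Populations

Over a fixed horizon, a cluster of $m$ agents behaves like its mean field up to an error of order $m^{-1/2}$ [2]. This fails when time is unlimited. The CP can wait for an exponentially rare fluctuation, use it to single out one agent, steer that agent, and repeat.

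**This paper asks what such feedback can accomplish in a large cluster, and how much more it can accomplish in smaller ones.**

### 1.3 Contributions

All results concern independent agents drawn from a fixed finite model. Those about values also assume separable rewards.

- Theorem 1 shows that three kinds of operation generate all the reachable distributions. With high probability, a cluster of $N$ agents stays within $O(N^{-\kappa})$ of this set forever, under every policy.
- Theorems 2 and 3 identify the limiting value of $C$ clusters. They bound the excess by a power of $C/N$ for terminal rewards, and by $O(1/\log^{(d)}(N/C))$ for average rewards.
- Theorem 4 shows that neither form can be improved. In particular, the cluster size at which the average-reward excess falls below $\epsilon$ is, in the worst case, a tower of exponentials in $1/\epsilon$ of height $\Theta(d)$.

Section 2 sets up the problem. Section 3 treats reachability, Section 4 values, and Section 5 cluster assignments. Section 6 gives the lower bounds.

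### 1.4 Comparison to Other Population Control Results

The closest work asks whether a common signal can bring *all* agents to a target, for every population size. Bertrand et al. [3] introduced the question. Colcombet, Fijalkow and Ohlmann [4] proved its stochastic version decidable, and Gimbert, Mascle and Totzke [5] proved it EXPTIME-complete. These results concern success with probability one, and give no values or convergence rates. From [4, 5] we borrow simulated agents, Dickson's lemma, the distinction between a crowd and an isolated agent, and the draining and isolation gadgets used in Section 6.

The mean-field model of one cluster is a blind MDP, whose long-run value cannot be approximated by any algorithm [6]. Chatterjee, Saona and Ziliotto [7] show that eventually periodic signals are nearly optimal in it. Lemma 7 is a quantitative counterpart, and uses their idea of tracking disjoint supports. Mean-field team models such as [8] give each agent its own action, so the shared-signal constraint is absent. The entropy argument in Lemma 6 is the one behind conditional limit theorems [9].

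## 2 Problem Statement

Let $S$ be a set of $d$ local states and $\mathcal A$ a finite set of signals. Each signal $\alpha$ has a stochastic matrix $P_\alpha$ on $S$. Let $p$ be the smallest positive entry of these matrices.

**Assumption 1.** Given the past and the current signals, the agents move independently. An agent at $s$ whose cluster receives $\alpha$ moves according to $P_\alpha(s,\cdot)$.

This is the case of [1] in which agents do not react to one another. Finitely many agent types are covered by taking a disjoint union of state sets.

A *configuration* is a list $x\in S^n$. A *policy* for one cluster chooses at each time a *move*, which is either a signal or the decision to stop. It may be randomized and history dependent. A *procedure* is a policy that stops almost surely, at a time $\tau$. We write $X_t$ for the configuration and $\mu_t$ for its empirical distribution, a row vector. We write $x\to y$ if some procedure takes $x$ to $y$ almost surely.

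Distances between vectors are in $\ell_1$. The positive constants $K$ and $c$ depend only on the matrices $P_\alpha$ and may change between lines. The symbol $\log^{(k)}$ denotes the $k$-fold iterate of $t\mapsto\log_2(1+t)$.

Two standard facts are used throughout.

- **(F1)** The final laws of procedures from a given configuration form a polytope, a projection of the occupation-measure linear program [10]. In particular, optimal stopping values and reachability probabilities are attained.
- **(F2)** The CP can ignore some agents and privately simulate additional ones.

Give each agent a fixed *color* in $S\cup\{*\}$. An agent is *home* if its state equals its color. A *goal* is a family of sets of (color, state) pairs. A configuration *meets* the goal if one of these sets contains all its agents. It is *winning* if some procedure meets the goal almost surely.

**Lemma 1. Small Obstructions.** There are $n_0$ and $\epsilon_0\in(0,1]$ with the following property. For every goal, every non-winning configuration contains at most $n_0$ agents that, under every policy, never meet the goal with probability at least $\epsilon_0$.

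*Proof.* By (F2), the count vectors of non-winning configurations form an upward-closed set. By Dickson's lemma it has finitely many minimal elements. Each has a positive minimum failure probability by (F1), and there are finitely many goals. ∎

Coloring agents by their destinations gives the following consequence.

- **(F3)** Suppose $x\to y$, and the pairs $(x_i,y_i)$ include $n_0$ copies of each element of $\Gamma\subseteq S^2$ and one further pair $e$. Then $x'\to y'$ whenever all pairs $(x'_i,y'_i)$ lie in $\Gamma$, apart from at most one that equals $e$.

## 3 Steering a Single Cluster

### 3.1 Statement

**Definition 1.** A set $\Gamma\subseteq S^2$ is *feasible* if $x\to y$ whenever all $(x_i,y_i)\in\Gamma$, for any number of agents.

**Definition 2.** Let $b\in B\subseteq S$. The set $\mathcal Q(B,b)$ consists of the laws $q$ on $B$ with the following property. From every configuration in $B$ with a tagged agent at $b$, some procedure returns all other agents to their initial states and leaves the tagged agent with law $q$.

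**Definition 3.** An *operation* is an $S\times S$ matrix of one of three kinds.

- A *broadcast* is a matrix $P_\alpha$.
- A *rearrangement* is a substochastic matrix whose positive entries form a feasible set.
- A *transfer* has row $b$ in $\mathcal Q(B,b)$, identity rows on $B\setminus\{b\}$, and zero rows elsewhere.

Let $\mathcal T$ be the closure of the set of products of operations. Let $\mathcal R(\mu)$ be the set of probability vectors in $\mu\mathcal T$.

Missing mass in a row represents agents that the CP abandons.

**Theorem 1. Reachable Distributions.** Under Assumption 1, the following hold.

1. Each $\mathcal Q(B,b)$ is a polytope.
2. Let $M\in\mathcal T$ and $x\in S^N$. Let $Y_i$ be independent variables with $\mathbb P(Y_i=s)=M(x_i,s)$, undefined with the remaining probability. Some procedure can be coupled with them so that agent $i$ ends at $Y_i$ whenever $Y_i$ is defined. Hence each $\mu'\in\mathcal R(\mu_0)$ is attained with $\mathbb E\|\mu_\tau-\mu'\|\le\sqrt{d/N}$.
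3. There are $K,\kappa>0$ such that, for every $N$, initial configuration and policy,
$$\mathbb P\Big(\sup_t\operatorname{dist}(\mu_t,\mathcal R(\mu_0))>KN^{-\kappa}\Big)\le KN^{-\kappa}.$$

The proof has two stages. Section 3.2 shows that a procedure which rarely displaces an agent is close to a product of transfers. Section 3.3 cuts an arbitrary run into pieces to which this applies.

### 3.2 One Agent in a Crowd

Consider one tagged agent, of color $*$, and a crowd with colors in $S$. A *profile* is a pair $z=(s,\Omega)$ with $s\in S$ and $\Omega\subseteq S^2$. Let $\mathcal Z$ be the finite set of profiles.

- A configuration is *below* $z$ if the tagged agent is at $s$ and all (color, state) pairs of the crowd lie in $\Omega$.
- The configuration $z[m]$ is the one below $z$ with exactly $m$ agents on each element of $\Omega$.
- The profile $\langle x\rangle_m$ records the tagged state and the pairs holding at least $m$ crowd agents.
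- Under signal $\alpha$, the random *successor* of $z$ is $z'=(s',\Omega')$. Here $s'\sim P_\alpha(s,\cdot)$, and $\Omega'$ consists of all pairs reachable from $\Omega$ in one step under $\alpha$.
- We write $z\Rightarrow F$ if, from every configuration below $z$, some procedure ends below a member of $F\subseteq\mathcal Z$ almost surely.

Let $\mathcal U$ be the set of functions $u:\mathcal Z\to\mathbb R$ such that
$$u(z)\ge\mathbb E\,u(z')\ \text{ for every signal},\qquad u(z)\ge\min_F u\ \text{ whenever } z\Rightarrow F. \tag{1}$$
The second condition implies that enlarging $\Omega$ cannot increase $u$.

**Lemma 2. Polynomial Rate for a Tagged Agent.** For each $u\in\mathcal U$ there are $K_u,c_u>0$ such that every procedure from $z[m]$ satisfies
$$\mathbb E\,u(\langle X_\tau\rangle_1)\le u(z)+K_um^{-c_u}.$$

*Proof.* We may assume that $u$ is nonconstant with values in $[0,1]$. Let $g$ be the least gap between its distinct values. Let $f(x)$ be the maximum of $\mathbb E\,u(\langle X_\tau\rangle_1)$ from $x$, and put
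$$e_z(m)=f(z[m])-u(z)\in[0,1],\qquad \Sigma(m)=\sum_z e_z(m).$$
By (F2), adding crowd agents cannot increase $f$. So $e_z$ is nonincreasing, and
$$f(x)\le u(z)+e_z(m)\quad\text{whenever $x$ contains $z[m]$.} \tag{2}$$

Choose an integer $L\ge2/p$ so large that $\lambda=(2+d^2n_0)/L$ is less than $\epsilon_0p^{n_0+1}/2$. Put $R=(L+1)/p$ and $\zeta=g/(2|\mathcal Z|R^{|\mathcal Z|})$. It suffices to prove, for every $m$,
$$\Sigma(L^2m)\le\max\{(1-\zeta)\Sigma(m),\ 2d^2/(\zeta m)\}, \tag{3}$$
since iterating (3) gives polynomial decay. Suppose (3) fails.

*Step 1: extremal profiles.* Let $e^*=\max_z e_z(m)$. By the pigeonhole principle there is $\xi=\zeta R^j\Sigma(m)$, with $0\le j<|\mathcal Z|$, such that
$$Z:=\{z:e_z(m)\ge e^*-\xi\}=\{z:e_z(m)\ge e^*-R\xi\}.$$
The choice of $\zeta$ gives $R\xi<\min(g,e^*)$. The failure of (3) gives $2d^2/m\le\xi$, and $e_z(L^2m)\ge e_z(m)-\xi$ for all $z$. Put
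$$v=\max_Z u,\qquad Z^*=\{z\in Z:u(z)=v\},\qquad F=\{z\in\mathcal Z:u(z)>v\}.$$

*Step 2: an optimal run returns to $Z^*$.* Take $z\in Z^*$ and run an optimal procedure from $z[L^2m]$. Along it, $f(X_t)$ is a martingale. Let $\sigma$ be the first time the procedure stops, or chooses a signal that can produce some $x'$ with $\langle x'\rangle_{Lm}\in F$.

The profile $y=\langle X_\sigma\rangle_{Lm}$ has $u(y)\le v$, so $f(X_\sigma)\le v+e^*$ by (2). Also $\mathbb Ef(X_\sigma)\ge v+e^*-2\xi$. By Markov's inequality, with probability at least $1-2/L$,
$$f(X_\sigma)\ge v+e^*-L\xi>v. \tag{4}$$

Assume (4). Stopping would pay at most $u(y)\le v$, so the move at $\sigma$ is a signal. Let $y'$ be the successor of $y$. By Chebyshev's inequality, $X_{\sigma+1}$ contains $y'[m]$ except with probability $2d^2/m$. Therefore
$$\mathbb E[u(y')+e_{y'}(m)]\ge v+e^*-(L+1)\xi .$$
Here $\mathbb Eu(y')\le v$ and $e_{y'}(m)\le e^*$, and each possible $y'$ has probability at least $p$. Hence every possible $y'$ has $e_{y'}(m)\ge e^*-R\xi$. It lies in $Z$, so $u(y')\le v$. The same display now gives $u(y')\ge v-R\xi$, and thus $y'\in Z^*$.

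*Step 3: small crowds reach $F$.* Take a configuration below $z\in Z^*$ with at most $n_0$ crowd agents. Embed it uniformly at random in $z[L^2m]$, simulate the other agents, and follow the procedure through the move at $\sigma$. The run is independent of the embedding.

In any configuration, fewer than $d^2Lm$ crowd agents occupy pairs holding fewer than $Lm$ agents. The real agents avoid a given set of this size except with probability $d^2n_0/L$.

Applied to $X_\sigma$, this shows that the real agents end below a member of $Z^*$ with probability at least $1-\lambda$. Apply it also to the configuration $x'$ that defines $\sigma$. The real agents move as in $x'$ with probability at least $p^{n_0+1}$. So they end below a member of $F$ with probability at least $(1-\lambda)p^{n_0+1}$.

Repeating this experiment, they fail to reach $F$ with probability at most $2\lambda p^{-n_0-1}<\epsilon_0$. Lemma 1 gives $z\Rightarrow F$, which contradicts (1). ∎

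Write $\Omega_B=\{(s,s):s\in B\}$.

**Lemma 3. Transfer Polytopes.** There is a finite set $\mathcal U_0\subseteq\mathcal U$ such that $\mathcal Q(B,b)$ consists exactly of the laws $q$ on $B$ satisfying
$$\sum_s q(s)\,u(s,\Omega_B)\le u(b,\Omega_B)\qquad\text{for all }u\in\mathcal U_0. \tag{5}$$

*Proof.* By (1), $\mathcal U$ is a finite union of polyhedral cones. Let $\mathcal U_0$ collect finitely many generators of each. Then (5) is equivalent to the same condition for all $u\in\mathcal U$. Every $q\in\mathcal Q(B,b)$ satisfies it, by Lemma 2 with $m\to\infty$.

Suppose $q\notin\mathcal Q(B,b)$. For some $m$, $q$ lies outside the polytope of tagged laws achievable from $(b,\Omega_B)[m]$ with the crowd ending home. Choose $\psi:S\to\mathbb R$ whose mean under $q$ exceeds its mean under all these laws.

Consider the payoff $\psi(\text{tagged state})$, minus a penalty if some crowd agent is not home. By (F1), a large enough penalty makes the optimal value from $(b,\Omega_B)[m]$ less than $q\psi$. Let $u(z)$ be the infimum of the optimal value over configurations below $z$. Concatenating procedures shows that $u$ satisfies (1). Since $u(s,\Omega_B)\ge\psi(s)$ and $u(b,\Omega_B)<q\psi$, condition (5) fails. ∎

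**Lemma 4. Small Displacements.** Let $A$ be a stochastic $B\times B$ matrix with diagonal entries at least $1-\rho$. Place $n=\lceil\rho^{-1/2}\rceil$ agents at each state of $B$. Suppose some procedure has final law within total variation $\rho^2$ of moving these agents independently according to $A$. Then the rows of $A$ are within $K\rho^{1+c}$ of those of a product of transfers.

*Proof.* We may assume $\rho$ is small. Color the agents by their initial states. Let $\sigma_i$ be the first time at which, given the history and the current move, agent $i$ has probability at least $\vartheta=p^{n_0}\epsilon_0/n_0$ of ending away from home. Every agent that ends away has $\sigma_i<\infty$, and $\mathbb P(\sigma_i<\infty)\le2\rho/\vartheta$.

A set $G$ of agents can be brought home almost surely from any time $t\le\min_{i\in G}\sigma_i$. This is clear for $t=0$. Otherwise, failure would give an obstruction as in Lemma 1 at time $t$. Its agents had probability at least $p^{n_0}$ of moving there, so one of them has $\sigma_i\le t-1$.

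Let $H$ be the number of agents that end away. Then $\mathbb E[H(H-1)]\le2(dn\rho)^2\le K\rho$. Since $H\le1+H(H-1)$, each $i$ satisfies
$$\sum_j\mathbb P(\sigma_i\le\sigma_j<\infty)\le\vartheta^{-1}\mathbb E[H\mathbf 1_{\sigma_i<\infty}]\le K\rho .$$
Hence $\sum_{i\ne j}\mathbb P(\sigma_i,\sigma_j<\infty)\le Kn\rho$.

Fix $b\in B$ and put $m=\lfloor\rho^{-1/4}\rfloor$. By averaging, there are an agent $i$ at $b$ and a set $J$ of $m$ other agents from each state such that $\sigma_J=\min_{j\in J}\sigma_j$ satisfies
$$\mathbb P(\sigma_i,\sigma_J<\infty)\le Km\rho/n\le K\rho^{5/4}. \tag{6}$$

Tag $i$, take $J$ as the crowd, and simulate the rest. Follow the given procedure, with one exception: if $\sigma_J$ occurs no later than $\sigma_i$, abort at $\sigma_J$ and bring $J\cup\{i\}$ home. Outside the event in (6), $J$ ends home and $i$ ends where it would have ended originally. So the outcome is within total variation $K\rho^{5/4}$ of "$J$ is home and $i$ has law $A(b,\cdot)$".

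For $u\in\mathcal U_0$, let $\Delta$ be the expected change of $u(\langle X\rangle_1)$ in this experiment. Repeat the experiment until the configuration changes, for at most $\lfloor1/(4\rho)\rfloor$ rounds. Each round changes it with probability at most $2\rho$, so the expected number of rounds is at least $1/(16\rho)$. Lemma 2 gives $\Delta\le K\rho m^{-c}$.

Thus $A(b,\cdot)$ violates each inequality (5) by at most $K\rho^{1+c}$. By Hoffman's bound [11], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation. So some $q_b\in\mathcal Q(B,b)$ is within $K\rho^{1+c}$ of $A(b,\cdot)$. The product of the corresponding transfers has row $b$ within $K\rho^2$ of $q_b$. ∎

### 3.3 Error Analysis

For times $t\le t'$ in a run, put
$$\beta(t,t')=\operatorname{dist}(\mu_{t'},\mu_t\mathcal T).$$
Substochastic matrices do not expand $\ell_1$ distances, so $\beta(t,t'')\le\beta(t,t')+\beta(t',t'')$.

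Elapsed time is unbounded, so we measure a run by its irreversible steps. Let $n_1=d^2n_0+1\le N$. A signal is *reversible* at $y\in S^{n_1}$ if every possible next configuration $y'$ satisfies $y'\to y$. In that case $y\to y'$ as well, by repeated trials.

For each step, take the fraction of ordered $n_1$-tuples of distinct agents at which the signal is not reversible. Let $\Lambda(t,t')$ be the sum of these fractions over steps $t,\dots,t'-1$.

**Definition 4.** A *frame* is a family of disjoint nonempty *classes* $D_1,\dots,D_k\subseteq S$ such that $\bigcup_iD_i\times D_i$ is feasible. Two frames $D,D'$ with $k$ classes are *equivalent* if $\bigcup_iD_i\times D'_i$ and $\bigcup_iD'_i\times D_i$ are feasible. A distribution is *$(k,\theta)$-thin* if some frame with at most $k$ classes carries all but at most $\theta$ of its mass.

The singletons form a frame, so every distribution is $(d,0)$-thin.

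**Lemma 5. Irreversibility.**

1. Under every policy, $\mathbb E\Lambda(0,\infty)\le K$.
2. On every run, $\beta(t,t')\le K(\Lambda(t,t')^{1/n_1}+1/N)$.
3. Let $\theta\le1/2$, $\eta=\theta/(2d)$ and $N\ge2n_1/\eta$. Suppose neither $\mu_t$ nor $\mu_{t'}$ is $(k-1,\theta)$-thin, and frames $D,D'$ with $k$ classes carry all but $\theta/4$ of their respective masses. If $\Lambda(t,t')<(\eta/2)^{n_1}$, then $D'$ can be numbered so that it is equivalent to $D$. Moreover, for $i\ne j$, the fraction of agents going from $D_i$ to $D'_j$ is at most $(2/\eta)^{n_1}\Lambda(t,t')$.

*Proof.* (1) After an irreversible signal at $y$, a tuple never returns to $y$ with probability at least $p^{n_1}\epsilon_0$. Its expected number of irreversible steps is therefore at most $d^{n_1}/(p^{n_1}\epsilon_0)$.

For the other parts write $\Lambda=\Lambda(t,t')$. Call a tuple *clean* if all its steps between $t$ and $t'$ are reversible. Its two end configurations can then be reached from each other almost surely. The unclean tuples form a fraction at most $\Lambda$. If we prescribe for each coordinate a set of at least $\eta N\ge2n_1$ agents, a fraction at least $(\eta/2)^{n_1}$ of the tuples comply.

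(2) Take $\eta=3\Lambda^{1/n_1}+2n_1/N$. Let $\Gamma$ be the set of pairs (state at $t$, state at $t'$) realized by at least $\eta N$ agents. If $\Gamma$ is nonempty, some clean tuple contains $n_0$ copies of each pair. So $\Gamma$ is feasible by (F3). Abandoning the mass on other pairs gives a rearrangement with error at most $d^2\eta$.

(3) Every class has mass at least $3\theta/4$, since deleting it leaves a frame with $k-1$ classes. Call $(i,j)$ *heavy* if at least $\eta N$ agents go from $D_i$ to $D'_j$. Every $i$ and every $j$ belongs to a heavy pair.

Call a pair $e$ of class indices *linked* if some clean tuple has its first agent in $e$ and, among the others, $n_0$ agents in each heavy pair. Heavy pairs are linked. Within a frame, agents can be moved to fixed class representatives and back. So (F3) shows that any number of agents can be sent along heavy pairs, together with one agent along a linked pair, either forwards or backwards.

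Suppose $(i,j)$ is heavy and $(i',j)$ is linked, with $i'\ne i$. Send one agent forwards along one of these pairs and backwards along the other, while every other agent goes and returns along a single heavy pair. This moves one agent between $D_i$ and $D_{i'}$, in either direction, and restores the others. Merging these two classes therefore gives a frame. This is impossible, because $\mu_t$ is not $(k-1,\theta)$-thin.

Hence each $j$ has exactly one linked partner. The linked pairs thus coincide with the heavy pairs and form a bijection, which gives the equivalence. If a fraction $\pi$ of the agents follows an unlinked pair, counting tuples gives $\Lambda\ge\pi(\eta/2)^{n_1-1}$. ∎

**Lemma 6. Error Between Equivalent Frames.** Let $\delta\le\theta\le1/2$, with $\delta$ below a sufficiently small constant, and let $N\ge\delta^{-8}$. Suppose a frame $D$ carries all but $\delta^5$ of $\mu_0$, with each class of mass at least $\theta/2$. For any policy and bounded stopping time $\tau$, the following holds with probability at least $1-1/N$.

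If an equivalent frame $D'$ carries all but $\delta^5$ of $\mu_\tau$, and each $D_i$ sends a fraction at least $1-\rho$ of its agents to $D'_i$ for some $\rho\ge\delta$, then $\beta(0,\tau)\le K\rho^{1+c}$.

*Proof.* There are finitely many frames. For each $D'$, the table counting agents that go from $D_i$ to $D'_j$ has at most $(N+1)^{d^2}$ values. At a total cost of $1/N$, discard the values of probability below $N^{-K}$. Fix $D'$ and a remaining table that satisfies the hypotheses. Let $\mathbb P'$ be the law of the run, stopped at $\tau$ and conditioned on this table.

Choose representatives $b_i\in D_i$. For $j\ne i$, let $A(b_i,b_j)$ be the fraction of $D_i$ that goes to $D'_j$, and complete the diagonal to make $A$ stochastic. We verify the hypothesis of Lemma 4, with $n=\lceil\rho^{-1/2}\rceil$.

For a group $G$ of agents, let $\pi_G$ be the policy that draws each move from its $\mathbb P'$-conditional law given the earlier moves and the trajectory of $G$ so far. Consider the joint law of the moves and the trajectory of $G$. Let $H_G$ be the relative entropy of this law under $\mathbb P'$ with respect to its law under $\pi_G$ and the true dynamics.

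By the chain rule, $H_G$ is a sum over time of expected relative entropies between the conditional law of the group's next state and its true kernel. By convexity, conditioning instead on the past of all agents can only increase each term. Relative entropy with respect to a product measure is at least the sum over disjoint marginals. So, for disjoint groups,
$$\sum_GH_G\le\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le K\log N .$$

There is room for $g=\lfloor\theta N/(2n)\rfloor$ disjoint groups with $n$ agents from each class. Hence a uniformly random such group has $\mathbb EH_G\le K\log N/g$. Under $\mathbb P'$, its final classes are samples without replacement from the rows of the table.

Now start with $n$ agents at each $b_i$. Draw $G$, rearrange the agents into its initial states, and run $\pi_G$. Finally move the agents in $D'_j$ to $b_j$. By Pinsker's inequality, the total variation distance from independent motion under $A$ is at most
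$$K\sqrt{\frac{\log N}{g}}+\frac{Kn^2}{\theta N}+\frac{Kn\delta^5}{\theta}\le\delta^2\le\rho^2 .$$
So Lemma 4 applies. Rearrange $\mu_0$ onto the representatives, apply the transfers, and spread each $b_j$ over $D'_j$ in the proportions of $\mu_\tau$. The resulting error is at most $K\rho^{1+c}+K\delta^5$. ∎

**Proof of Theorem 1.** Part 1 is Lemma 3.

For part 2, the CP keeps a set of active agents and ignores the abandoned ones. For a rearrangement, it draws destinations independently and steers the agents to them. For a transfer, it abandons the agents outside $B$ and tags those initially at $b$ one at a time. Each operation thus moves the active agents independently according to its matrix. Products follow by composition, and limits by (F1).

For part 3, we prove the following by downward induction on $k$.

> $(H_k)$ There is $a_k$ such that, for $\theta\le1/2$, $N\ge\theta^{-a_k}$, and every initial configuration and policy, the following holds with probability at least $1-\theta$. We have $\beta(0,t)\le\theta$ for all $t\le T$, where $T$ is the first time at which $\mu_t$ is $(k-1,\theta)$-thin.

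For $k=d+1$ we have $T=0$. Assume $(H_{k+1})$. We may truncate $T$ at a finite horizon, since no bound below depends on it. Put $\delta=\theta^a$ for a large constant $a$, and take $N\ge\delta^{-8}$ large enough for $(H_{k+1})$ with parameter $\delta^5$. The constants $K,c$ below do not depend on $a$.

Call $t$ *regular* if $\mu_t$ is $(k,\delta^5)$-thin. At a regular time before $T$, the witnessing frame has exactly $k$ classes, each of mass at least $\theta/2$.

Let $t_1$ be the first regular time. Let $s_i$ be the first $s\ge t_i$ with $\Lambda(t_i,s+1)>\delta$. This time is known as soon as the signal at $s$ is chosen. Let $t_{i+1}$ be the first regular time after $s_i$.

With probability at least $1-\theta/2$ we have $\Lambda(0,T)\le K/\theta$, and then at most $K\delta^{-2}$ of the $t_i$ occur before $T$. For these indices, require the following up to time $T$.

- The step at $s_i$ has $\beta(s_i,s_i+1)\le\delta$. Its expected deviation from a broadcast is at most $\sqrt{d/N}$, so this fails with probability at most $K\delta^3$.
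- From time $0$ and from each $s_i+1$, the error $\beta$ stays at most $\delta^5$ up to and including the next regular time. This is $(H_{k+1})$.
- The conclusion of Lemma 6 holds between $t_i$ and $\min(t_{i+1},T)$.

The total failure probability is at most $\theta/2+K\delta\le\theta$. Assume that nothing fails, and put $\sigma=\delta^{1/(2n_1)}$. Lemma 5(2) and the first two requirements give
$$\beta(t_i,t)\le K\sigma^2\qquad\text{for }t_i\le t\le\min(t_{i+1},T). \tag{7}$$

Suppose $t_{i+1}<T$, and write $\Lambda_i=\Lambda(t_i,t_{i+1})>\delta$. If $\Lambda_i\ge\sigma$, then (7) is at most $K\sigma\Lambda_i$. If $\Lambda_i<\sigma$, then Lemma 5(3) applies for large $a$, and Lemma 6 applies with $\rho=\theta^{-K}\Lambda_i$. In both cases,
$$\beta(t_i,t_{i+1})\le\theta^{-K}\sigma^c\Lambda_i .$$
For $t\le T$, sum this up to the last $t_i<t$ and use (7) for the final piece. This gives
$$\beta(0,t)\le\delta^5+\theta^{-K}\sigma^c\cdot K/\theta+K\sigma^2\le\theta$$
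for large $a$, which proves $(H_k)$.

No distribution is $(0,\theta)$-thin. So $(H_1)$ gives part 3 with $\mu_0\mathcal T$ in place of $\mathcal R(\mu_0)$.

Finally, take $M\in\mathcal T$, replicate the population $j$ times, and run the procedure of part 2. As $j\to\infty$, the law of large numbers and $(H_1)$ give a vector $\mu'\in\mathcal R(\mu_0)$ with $\mu'\ge\mu_0M$. Its distance from $\mu_0M$ is the missing mass of $\mu_0M$. Hence $\operatorname{dist}(\mu_t,\mathcal R(\mu_0))\le2\beta(0,t)$. ∎

**Remark 1.** The algorithm of [4, Section 4] computes the set of configurations from which all agents can almost surely reach a target state. A goal reduces to such a target by adding one checking signal for each of its sets. For rational matrices, $n_0$ and $\epsilon_0$ are therefore computable. The proofs above then compute the polytopes, $K$ and $\kappa$.

## 4 Separable Systems

**Assumption 2.** Rewards add over agents. Each agent earns either a terminal reward $h(s)\in[0,1]$ or a running reward $r(s,\alpha)\in[0,1]$.

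For terminal rewards, let $V(x)$ be the optimal expected total reward of a cluster at a stopping time chosen by the CP. For running rewards, let $V(x)$ be the optimal long-run average. This equals $\lim_{\gamma\to1}(1-\gamma)V^*_\gamma(x)$, where $V^*_\gamma$ is the discounted value used in [1].

For a finite word $\omega$ of signals, let $\bar r_\omega(s)$ be the long-run average reward from $s$ when $\omega$ is repeated forever. Define the set of *payoff vectors* in the two cases by
$$\mathcal F=\{Mh:M\in\mathcal T\}\qquad\text{or}\qquad\mathcal F=\{M\bar r_\omega:M\in\mathcal T,\ \omega\text{ a word}\}.$$
Put $w(\mu)=\sup_{f\in\mathcal F}\mu f$.

**Theorem 2. Value of One Cluster.** Under Assumptions 1 and 2, every $x\in S^N$ satisfies
$$0\le\frac{V(x)}N-w(\mu_0)\le\begin{cases}KN^{-\kappa}&\text{for terminal rewards,}\\ K/\log^{(d)}N&\text{for average rewards.}\end{cases}$$

The average case needs a way to turn a finite signal sequence into one that can be sustained forever.

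**Lemma 7. Periodic Continuation.** Consider one agent with initial law $\nu$. Let $v(\nu)$ be the supremum of its long-run average reward over eventually periodic signal sequences. Every fixed sequence of $T$ signals has expected average reward at most $v(\nu)+K/\log^{(d)}T$.

*Proof.* Let $\nu_t$ and $r_t$ be the law and expected reward at time $t$. Fix a small $\epsilon$ and put $g_k=v(\nu)+(d+2-k)\epsilon$. The *excess over $g$* of an interval $I=[t,t']$ is $\sum_{t\le i<t'}(r_i-g)$.

Let $\varrho_k(I)$ be the probability that $k$ independent agents occupy distinct states throughout $I$, maximized over their states at time $t$. This is submultiplicative under concatenation, with $\varrho_1=1$ and $\varrho_{d+1}=0$. Starting from $U_{d+1}=0$, we construct numbers such that

- (a) intervals with $\varrho_k=1$ have excess at most $W_k$ over $g_{k+1}$;
- (b) intervals with $\varrho_k\ge1/2$ have excess at most $U_k$ over $g_k$.

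*From (b) at $k+1$ to (a) at $k$.* If $\varrho_k(I)=1$, there are $k$ starting states whose reachable sets $D_1(t),\dots,D_k(t)$ stay disjoint throughout $I$. Cut $I$ greedily into shortest blocks of positive length with $\varrho_{k+1}<1/2$, and a remainder. Each piece has excess at most $U_{k+1}+1$ over $g_{k+1}$.

Label each cut point $t$ by the sets $D_i(t)$ and by a cell of diameter $c\epsilon^2$ containing $\nu_t$. There are at most $K\epsilon^{-2d}$ labels. Let $t<t'$ have the same label, and let $Q$ be the transition matrix between them. Each $D_i=D_i(t)$ is closed under $Q$.

Repeat this segment forever. Among any $k+1$ agents, two meet during a period with probability at least $1/2$, while agents from different $D_i$ never meet. Place one agent in each $D_i$ and one more anywhere. We see that any agent enters $\bigcup_iD_i$ within $j$ periods except with probability $2^{-j}$. Likewise, two agents in the same $D_i$ meet within $j$ periods except with probability $2^{-j}$.

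By coupling, $\nu_tQ^j$ converges to a stationary law $\pi$, with $\|\nu_tQ^{2j}-\pi\|\le K2^{-j}$. Since $\|\nu_tQ-\nu_t\|\le c\epsilon^2$,
$$\|\nu_t-\pi\|\le2jc\epsilon^2+K2^{-j}\le\epsilon$$
for $j=\lceil\log_2(2K/\epsilon)\rceil$ and small $c$. The segment's average reward from $\pi$ is the long-run reward of an eventually periodic sequence from $\nu$. So its actual average is at most $v(\nu)+\epsilon\le g_{k+1}$.

Traverse $I$ by jumping to the last cut point with the current label and then crossing one piece. Jumps have nonpositive excess, and each label is used at most once. So (a) holds with $W_k=K\epsilon^{-2d}(U_{k+1}+1)$.

*From (a) to (b).* Cut the interval into windows of length $\ell=\lceil W_k/\epsilon\rceil$ and a remainder. Windows with $\varrho_k=1$ have nonpositive excess over $g_k=g_{k+1}+\epsilon$. Every other window has $\varrho_k\le1-p^{2\ell}$, so there are at most $p^{-2\ell}$ of them. Thus (b) holds with $U_k=\ell(p^{-2\ell}+1)$.

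The whole sequence has $\varrho_1=1$, so its average is at most $v(\nu)+d\epsilon+W_1/T$. The recursion bounds $W_1/\epsilon$ by a tower of $d-1$ exponentials topped by $\epsilon^{-K}$. For $\epsilon=1/\log^{(d)}T$ and large $T$, this is at most $T$. Enlarging $K$ covers the remaining $T$. ∎

**Proof of Theorem 2.** By Theorem 1(2), for each $f\in\mathcal F$ there is a policy that gives every agent $i$ at least $f(x_i)$ in expectation. An almost surely finite initial procedure does not affect long-run averages. This proves the lower bounds. The terminal upper bound follows directly from Theorem 1(3).

For average rewards, consider any policy and any block of $T=\lceil N^{1/4}\rceil$ steps starting at time $t$. Summing one-step fluctuations gives
$$\mathbb E\|\mu_{t+j}-\mu_tP_{\alpha_t}\cdots P_{\alpha_{t+j-1}}\|\le j\sqrt{d/N}.$$
Lemma 7 holds for every realized signal sequence. So the block's expected reward per agent and step is at most
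$$\mathbb E\,v(\mu_t)+KN^{-1/4}+K/\log^{(d)}T .$$
The function $v$ is $1$-Lipschitz and is at most $w(\mu_0)$ on $\mathcal R(\mu_0)$. Theorem 1(3) gives $\mathbb Ev(\mu_t)\le w(\mu_0)+KN^{-\kappa}$, uniformly in $t$. Finally, $\log^{(d)}T\ge c\log^{(d)}N$. ∎

## 5 Choosing Cluster Assignments

The CP fixes its clusters after seeing the initial configuration. For terminal rewards, it stops each cluster separately. By (F2), the value of an assignment is the sum of the values of its clusters. Let $V_C(x)$ be the maximum over assignments with at most $C$ clusters, and define
$$w_C(\mu)=\sup_{f_1,\dots,f_C\in\mathcal F}\ \sum_s\mu(s)\max_jf_j(s). \tag{8}$$

**Theorem 3. Value of the Optimal Clustering.** Under Assumptions 1 and 2, there are $K,\kappa>0$ such that, for all $1\le C\le N$ and $x\in S^N$,
$$0\le\frac{V_C(x)}N-w_C(\mu_0)\le\begin{cases}K(C/N)^\kappa&\text{for terminal rewards,}\\ K/\log^{(d)}(N/C)&\text{for average rewards.}\end{cases}$$
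The lower bound is achieved by an assignment that depends only on initial states, and so uses at most $\min(C,d)$ clusters.

*Proof.* Given $f_1,\dots,f_C$, assign all agents starting at $s$ to an index maximizing $f_j(s)$, and implement $f_j$ in cluster $j$. There are finitely many assignments of this form, so the best has value at least $Nw_C(\mu_0)$.

Conversely, let the clusters have sizes $N_j$ and initial distributions $\mu^j$. By (8), $\sum_jN_jw(\mu^j)\le Nw_C(\mu_0)$. Clusters smaller than $\sqrt{N/C}$ contain a fraction at most $\sqrt{C/N}$ of the agents. Apply Theorem 2 to the others, and adjust the constants. ∎

**Remark 2.** The sum in (8) is a monotone submodular function of the set $\{f_1,\dots,f_C\}$. In the limit, cluster design is therefore submodular maximization over payoff vectors. Also $w_C=w_d$ for $C\ge d$, so a fixed per-agent gain over $d$ clusters requires $C=\Omega(N)$.

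## 6 Examples

**Theorem 4. Sharpness.** There are models satisfying Assumptions 1 and 2, with all agents starting in one state, for which the following hold for all $1\le C\le N$.

1. For any given $\kappa>0$, a nine-state model with terminal rewards has $V_C/N-w_C\ge c(C/N)^\kappa$.
2. For any given $k\ge1$, a model with $3k+1$ states and average rewards has $V_C/N-w_C\ge c/\log^{(k)}(N/C)$.

With a common initial state, $w_C=w$. Both proofs use clusters of size at most $m=\lceil N/C\rceil$. Transitions that are not listed leave an agent in place.

### 6.1 Arbitrarily Small Exponents

At the first step, each agent becomes a *safe* guard or an *idle* candidate with equal probability. There are four signals.

- *Shuffle* makes each idle or *ready* candidate idle or ready with equal probability.
- *Wait* makes each *exposed* guard safe with probability $1/2$. Each labeled candidate expires with probability $1-2^{-\kappa}$, and then wins or loses by a fair coin.
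- *Call $i$*, for $i\in\{0,1\}$, makes candidates labeled $i$ win and those with the other label lose. Ready candidates receive a uniform label in $\{0,1\}$. Exposed guards lose, and safe guards become exposed.

Guards and winners have terminal reward $1$, and losers have $0$. The remaining candidates have $1/2$, and the initial state has $3/4$.

*Proof of Theorem 4(1).* The CP treats candidates one at a time. It waits until all guards are safe, shuffles until exactly one candidate is ready, and calls. It then waits until all guards are safe again, and calls the candidate's label if it has not expired.

The second wait has mean at most $\log_2m+2$. By Jensen's inequality, the label survives with probability at least $(4m)^{-\kappa}$. No guard is lost, so the value per agent is at least $\frac34+\frac14(4m)^{-\kappa}$.

It remains to show $w\le3/4$. Fix $\ell$ and consider one cluster with $N\to\infty$. A *round* runs from a call that creates labels to the next call. There are at most $N$ rounds. A completed round is *short* if it contains fewer than $\ell$ waits. By Hoeffding's inequality and union bounds, the following hold with probability $1-o(1)$, uniformly over policies.

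- There are initially $N/2+o(N)$ guards, and the expiry coins produce a surplus of $o(N)$.
- At most $2^{-\kappa\ell}N+o(N)$ labels survive $\ell$ waits.
- Throughout each round, the counts of the two labels differ by at most $N^{2/3}$. This uses the independence of labels and lifetimes.
- Each short round that starts with at least $N/8$ guards loses a fraction at least $2^{-\ell-1}$ of them.

Choose $R$ with $(1-2^{-\ell-1})^R\le1/8$. If there are more than $R$ short rounds, at most $N/8$ guards survive, and the total reward is at most $5N/8+o(N)$. Otherwise it is at most
$$\tfrac34N+RN^{2/3}+2^{-\kappa\ell}N+o(N).$$
Let $N\to\infty$ and then $\ell\to\infty$. Theorem 2 gives $w\le3/4$. ∎

### 6.2 Iterated Logarithms

At the first step, each agent receives a uniform type $j\in\{1,\dots,k\}$ and becomes *safe*. An agent of any type is safe, *exposed* or *dead*. Signal $i\in\{0,\dots,k\}$ acts on type $j$ as follows.

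| Signal | Effect on type $j$ |
|---|---|
| $i<j$ | Exposed agents become safe with probability $1/2$. |
| $i=j$ | Exposed agents die, and safe agents become exposed. |
| $i>j$ | All agents, including the dead, become safe. |

The running reward is $\frac12\mathbf 1[\text{not dead}]+\frac1{2k}\mathbf 1[i\ge1]$.

*Proof of Theorem 4(2).* Consider any procedure followed by a fixed periodic word. If the largest signal in the word is $j\ge1$, every agent of type $j$ eventually dies for good. The average reward is then at most $\frac12(1-\frac1k)+\frac1{2k}=\frac12$. Sending only $0$ earns $\frac12$. Hence $w=\frac12$.

Let $\ell_1$ be the least power of two above $A\log^{(k)}m$, for a large constant $A$. Put $\ell_{j+1}=2^{\ell_j/2}$. Then $\ell_j$ divides $\ell_{j+1}$. Since $(1+y)^{A/2}\ge Ay$ for $y\ge1$, induction gives $\ell_k\ge A\log_2(1+m)$.

The CP repeats the following cycle. At steps $t=1,\dots,\ell_k-1$, it sends the largest $j$ such that $\ell_j$ divides $t$, or $0$ if there is none. It then sends $0$ until no agent of type $k$ is exposed, which takes at most two steps on average. Finally it sends $k$. The cycle has mean length at most $\ell_k+2$ and contains $\ell_k/\ell_1$ nonzero signals.

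Agents of type $k$ never die. For $j<k$, each signal $j$ follows $\ell_j-1$ smaller signals, so it kills a given agent of type $j$ with probability at most $2^{1-\ell_j}$. At most $\ell_{j+1}$ such signals occur between revivals. Given the types and the signal sequence, the agent is therefore dead at any time with probability at most $2^{1-\ell_1/2}$.

For large $A$, the average reward per agent is at least
$$\frac12-2^{-\ell_1/2}+\frac1{4k\ell_1}\ \ge\ \frac12+\frac1{8k\ell_1}\ \ge\ \frac12+\frac{c}{\log^{(k)}m}.\qquad∎$$

## 7 Conclusion

For independent agents with unlimited time, broadcasts, rearrangements and one-at-a-time transfers generate all the distributions to which a large cluster can be steered. With separable rewards, $d$ clusters chosen by initial state asymptotically match any $o(N)$ clusters. The remaining benefit of smaller clusters decays as a power law for terminal goals. For sustained rewards it can decay as slowly as the reciprocal of an iterated logarithm of depth linear in $d$.

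The exact worst-case depth lies between $\lfloor(d-1)/3\rfloor$ and $d$ and remains open. The proofs rely on simulating and ignoring agents, so they do not cover the interacting agents that [1] also allows.

## References

[1] C. Fiscko, S. Kar and B. Sinopoli, "Clustered control of transition-independent MDPs," arXiv:2207.05224, 2022.

[2] N. Gast and B. Gaujal, "A mean field approach for optimization in discrete time," *Discrete Event Dynamic Systems*, 2011.

[3] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. Godbole, "Controlling a population," *Logical Methods in Computer Science*, 2019.

[4] T. Colcombet, N. Fijalkow and P. Ohlmann, "Controlling a random population," *Logical Methods in Computer Science*, 2021. arXiv:1911.01195.

[5] H. Gimbert, C. Mascle and P. Totzke, "Optimally controlling a random population," arXiv:2411.15181, 2024.

[6] O. Madani, S. Hanks and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, 2003.

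[7] K. Chatterjee, R. Saona and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Mathematics of Operations Research*, 2022. arXiv:1904.13360.

[8] C. S. Braun, S. Sanjari, N. Saldi, G. Blohm and S. Yüksel, "Mean-field systems with heterogeneous subteams," arXiv:2604.27380, 2026.

[9] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Annals of Probability*, 1984.

[10] K. Etessami, M. Kwiatkowska, M. Y. Vardi and M. Yannakakis, "Multi-objective model checking of Markov decision processes," *Logical Methods in Computer Science*, 2008.

[11] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, 1952.
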